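# On the Worst-Case Deviation Probability of Distributed Optimization Strategies

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far Chebyshev's bound can be improved for diffusion and consensus strategies with constant step-size $\mu$ when only the covariance of the gradient noise is constrained. Consider a fixed network, a smooth strongly monotone problem, a nondegenerate noise covariance, and thresholds $\sqrt\mu\ll\epsilon\ll1$. The largest possible time-averaged probability of an error above $\epsilon$ is asymptotic to $K\mu/\epsilon^2$, where $K$ is explicit and equals its centralized value. For gradient problems and the Euclidean norm, $K$ is at most $1/e$ times the Chebyshev constant, with equality when the Hessian and the noise covariance commute. Over all gradient problems and weighted norms in dimension $M$, the supremum of this ratio is $1-\pi/(2M)+o(1/M)$. We also give a counterexample to the Gaussian limit theorem of Chen and Sayed when its tail condition is imposed pointwise rather than uniformly.**

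***Index Terms*—Diffusion strategy, consensus strategy, Chebyshev inequality, steady-state performance, exponential sums**

## I. Introduction

Networked agents can solve a common optimization problem by mixing local stochastic-gradient steps with averaging among neighbors. With a constant step-size $\mu$, the iterate $\boldsymbol w_{k,i}$ of agent $k$ keeps fluctuating around the solution $w^o$. The standard first-order expression for its weighted mean-square error is $\mu\,\mathrm{Tr}(\Sigma\Pi)$, where $\Pi$ solves a Lyapunov equation [1], [2]. Inserting this expression into Chebyshev's inequality gives, to first order,

$$\Pr\{\|\boldsymbol w_{k,i}-w^o\|_\Sigma>\epsilon\}\lesssim \frac{\mu\,\mathrm{Tr}(\Sigma\Pi)}{\epsilon^2},\qquad i\gg1. \tag{1}$$

Chen and Sayed [1] regarded (1) as loose and proposed a Gaussian approximation in its place. We ask how loose (1) really is under their assumptions. For gradient problems and the Euclidean norm, the improvement that can be guaranteed at large normalized thresholds is exactly a factor $e$.

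Gaussian limits for stochastic approximation are classical [3], [4]. Recent single-agent results give rates and tail estimates under further moment or regularity conditions [5], [6]. Reference [7] needs only finite variance, but assumes a Feller kernel and a covariance that is continuous at the solution. Non-Gaussian local fluctuations in large networks are studied in [8]. These results do not give tail bounds that are uniform over all noise with a given covariance.

For that class, Chebyshev-type bounds are the usual tool, for example in robust detector design [9]. Reference [10] shows that polynomial dependence on the confidence level is unavoidable for stochastic gradient descent, but it does not identify a steady-state constant. The work closest in mechanism is [11]. It obtains exact tails for regularly varying noise of infinite variance by following one large shock along the linearized flow. We show that isolated shocks are asymptotically extremal among *all* martingale noise processes under a covariance constraint, and we evaluate the resulting constant.

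## II. Distributed Stochastic Optimization

As in [1], $N$ agents update vectors in $\mathbb R^M$ according to

$$\boldsymbol\phi_{k,i-1}=\sum_l a_{1,lk}\boldsymbol w_{l,i-1} \tag{2}$$

$$\boldsymbol\psi_{k,i}=\sum_l a_{0,lk}\boldsymbol\phi_{l,i-1}-\mu\beta_k\big[s_k(\boldsymbol\phi_{k,i-1})+\boldsymbol v_{k,i}\big] \tag{3}$$

$$\boldsymbol w_{k,i}=\sum_l a_{2,lk}\boldsymbol\psi_{l,i}. \tag{4}$$

The matrices $A_0,A_1,A_2$ are nonnegative with unit column sums, the $\beta_k\in(0,1]$ are fixed, and the initial state is square integrable. The gradient noise is $\boldsymbol v_i=\mathrm{col}\{\boldsymbol v_{k,i}\}$. This form covers the ATC, CTA and consensus strategies.

Let $\theta$ be the right Perron vector of $A=A_1A_0A_2$, with entries summing to one, and define

$$p_k=\beta_k(A_2\theta)_k,\qquad \mathcal P=p^T\otimes I_M,\qquad s=\sum_kp_ks_k.$$

Let $w^o$ be the zero of $s$, and let $H$ be the Jacobian of $s$ at $w^o$. A tilde on an iterate means that $w^o$ has been subtracted, and $\tilde{\boldsymbol\phi}_i=\mathrm{col}\{\tilde{\boldsymbol\phi}_{k,i}\}$. Given a noise covariance $\mathcal R_v$, put

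$$R=\mathcal P\mathcal R_v\mathcal P^T,\qquad \Pi=\int_0^\infty e^{-Hu}Re^{-H^Tu}\,du, \tag{5}$$

so that $H\Pi+\Pi H^T=R$. For a nonzero matrix $\Sigma\succeq0$, write $\|x\|_\Sigma^2=x^T\Sigma x$. We study

$$D_k(\mu,\epsilon)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{\|\tilde{\boldsymbol w}_{k,i}\|_\Sigma>\epsilon\}. \tag{6}$$

In a stationary regime, (6) is the steady-state deviation probability. If that regime is ergodic, (6) is also the fraction of time that a single run spends above the threshold.

## III. Modeling Assumptions

*Assumption 1 (Network):* The matrix $A$ is primitive and every $p_k$ is positive. ■

Positivity of $p_k$ is automatic for ATC, CTA and consensus.

*Assumption 2 (Update vectors):* Each $s_k$ is Lipschitz and has a Lipschitz Jacobian. For some $\lambda_L>0$ and all $x,y$,
$$(x-y)^T[s(x)-s(y)]\ge\lambda_L\|x-y\|^2.\quad■$$

It follows that $\|e^{-Hu}\|\le e^{-\lambda_Lu}$. In a gradient problem, $H$ is also symmetric.

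*Assumption 3 (Gradient noise):* The noise and the iterates are adapted to a filtration $\{\mathcal F_i\}$, and $\mathbb E[\boldsymbol v_i|\mathcal F_{i-1}]=0$. For some deterministic $\delta_i\to0$,

$$\mathbb E[\boldsymbol v_i\boldsymbol v_i^T|\mathcal F_{i-1}]\preceq\mathcal R_v+\big(\delta_i+\lambda_v\|\tilde{\boldsymbol\phi}_{i-1}\|+\lambda_v\|\tilde{\boldsymbol\phi}_{i-1}\|^2\big)I. \tag{7}$$

Moreover, $R\succ0$. ■

We fix $\mathcal R_v\succeq0$ and $\lambda_v\ge0$, and let $\mathcal V$ be the class of all such noise processes. Assumptions 6 and 7 of [1] imply (7). Assumption 8 of [1] is the further condition

$$\lim_{T\to\infty}\limsup_{i\to\infty}\mathbb E\big[\|\boldsymbol v_i(w)\|^2\,\mathbb I\{\|\boldsymbol v_i(w)\|>T\}\big]=0, \tag{8}$$

where $\boldsymbol v_i(w)$ is the noise at the argument $w$. Our upper bounds do not use (8), and our examples satisfy it.

## IV. Summary of Main Results

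For $z\in\mathbb R^M$, define

$$g_z(u)=\|e^{-Hu}z\|_\Sigma^2,\qquad \tau(z)=\big|\{u\ge0:g_z(u)>1\}\big|, \tag{9}$$

where $|\cdot|$ denotes Lebesgue measure. Thus $\tau(z)$ is the time that the response to a shock $z$ spends above the unit threshold. Let

$$K=\sup\Big\{\sum_j\nu_j\tau(\zeta_j):\ \nu_j\ge0,\ \sum_j\nu_j\zeta_j\zeta_j^T=R\Big\}, \tag{10}$$

where the sums are finite. Under Assumptions 1–3, Theorem 1 shows that

$$\sup_{\mathcal V}D_k(\mu,\epsilon)=(K+o(1))\frac{\mu}{\epsilon^2}\qquad\text{as }\ \epsilon+\frac{\sqrt\mu}{\epsilon}\to0. \tag{11}$$

The constant $K$ depends only on $(H,R,\Sigma)$. It is therefore the same for every agent and for the centralized recursion with weights $p_k$.

Every decomposition of $R$ in (10) satisfies

$$\mathrm{Tr}(\Sigma\Pi)=\sum_j\nu_j\int_0^\infty g_{\zeta_j}(u)\,du. \tag{12}$$

Hence (1) corresponds to the estimate $\tau(z)\le\int g_z$. Theorem 2 measures the loss in this estimate for symmetric $H$. If $\Sigma$ commutes with $H$, as $\Sigma=I$ and $\Sigma=H$ do, then

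$$K\le e^{-1}\,\mathrm{Tr}(\Sigma\Pi), \tag{13}$$

with equality when $R$ also commutes with $H$. In the regime of (11), a decision threshold computed from (1) can then be divided by $\sqrt e$, and in general by no more.

This gain does not extend to arbitrary weighted norms. Let $\kappa_M$ be the supremum of $K/\mathrm{Tr}(\Sigma\Pi)$ over all $M\times M$ matrices $H=H^T\succ0$, $R\succ0$ and nonzero $\Sigma\succeq0$. Then

$$\kappa_1=\frac1e,\qquad \kappa_M=1-\frac{\pi}{2M}+o\Big(\frac1M\Big)\quad(M\to\infty). \tag{14}$$

The noise that gives the lower bound in (11) depends on $\mu$ and $\epsilon$. For independent agents with proportional covariances, Theorem 3 removes this dependence. One fixed model satisfying (8) comes arbitrarily close to $K/t^2$ at every large threshold $\epsilon=t\sqrt\mu$, along a sequence of step-sizes. Its normalized error therefore has no Gaussian limit.

## V. Arguments and Analysis

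The argument has three parts:

- We reduce the deviation probability to a functional of one noise sample, which gives (11).
- We solve an extremal problem for exponential sums, which gives (13) and (14).
- We place nearly extremal noise laws in nested shells around $w^o$, which gives the counterexample.

### A. The worst-case constant

In this part, $C$ may depend on the network, the $s_k$, $\Sigma$, $\mathcal R_v$ and $\lambda_v$. It does not depend on $\mu$, on $\epsilon$, on the smoothing width $\eta$ below, or on the member of $\mathcal V$.

*Lemma 1 (Duality):* The supremum in (10) is attained, and $K>0$. There is a matrix $Q\succeq0$ with $\mathrm{Tr}(QR)=K$ and $\tau(z)\le z^TQz$ for all $z$.

*Proof:* The function $g_z$ is analytic and tends to zero, so $\{g_z=1\}$ is a null set. By dominated convergence, $\tau$ is continuous. It vanishes near zero and grows at most logarithmically. Hence the set
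$$\{(zz^T,\tau(z))/\|z\|^2:z\ne0\}$$
is compact. Its convex hull is compact as well, which gives attainment.

As a function of $R\succeq0$, $K$ is finite, nonnegative, homogeneous and superadditive, hence concave. Let $Q$ be a supergradient at the interior point $R$. Homogeneity gives $K(R)=\mathrm{Tr}(QR)$ and $K(R')\le\mathrm{Tr}(QR')$ for all $R'\succeq0$. Taking $R'=zz^T$ gives $\tau(z)\le z^TQz$. Since $\tau\not\equiv0$, the matrix $Q\succeq0$ is nonzero, and so $K>0$. ∎

Following [2], introduce the centroid $\boldsymbol w_{c,i}=\sum_k\theta_k\boldsymbol w_{k,i}$ and the disagreement $\boldsymbol d_i=\mathrm{col}\{\boldsymbol w_{k,i}-\boldsymbol w_{c,i}\}$. The next estimates are standard. We include the proof because we need uniformity over $\mathcal V$.

*Lemma 2 (Second moments):* For small $\mu$,
$$\limsup_i\mathbb E\|\tilde{\boldsymbol w}_{c,i}\|^2\le C\mu,\qquad \limsup_i\mathbb E\|\boldsymbol d_i\|^2\le C\mu^2.$$

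*Proof:* From (2)–(4),

$$\tilde{\boldsymbol w}_{c,i}=\tilde{\boldsymbol w}_{c,i-1}-\mu\sum_kp_ks_k(\boldsymbol\phi_{k,i-1})-\mu\mathcal P\boldsymbol v_i. \tag{15}$$

Also, $\boldsymbol d_i$ equals $[(A^T-\mathbb 1\theta^T)\otimes I]\boldsymbol d_{i-1}$ plus $\mu$ times a fixed linear function of the bracketed terms in (3). The matrix multiplying $\boldsymbol d_{i-1}$ has spectral radius below one, so it is a strict contraction in some norm $\|\cdot\|_*$.

Let $a_i=\mathbb E\|\tilde{\boldsymbol w}_{c,i}\|^2$ and $b_i=\mathbb E\|\boldsymbol d_i\|_*^2$, which are finite by induction. We have $\|\boldsymbol\phi_{k,i}-\boldsymbol w_{c,i}\|\le\|\boldsymbol d_i\|$. For large $i$, the bracketed terms in (3) have second moments at most $C(1+a_{i-1}+b_{i-1})$. Strong monotonicity and Young's inequality then give, for small $\mu$ and a fixed $\varrho<1$,

$$a_i\le(1-\mu\lambda_L)a_{i-1}+C\mu b_{i-1}+C\mu^2,\qquad b_i\le\varrho b_{i-1}+C\mu^2(1+a_{i-1}).$$

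Adding gives $a_i+b_i\le(1-\mu\lambda_L/2)(a_{i-1}+b_{i-1})+C\mu^2$, which proves the first claim. The inequality for $b_i$ then proves the second. ∎

For $0<\eta\le1/2$, choose smooth functions $\chi_\pm(y)$ that depend only on $\|y\|_\Sigma$, have derivatives of orders one to three bounded by $C\eta^{-3}$, and satisfy

$$\mathbb I\{\|y\|_\Sigma>1+\eta\}\le\chi_-(y)\le\mathbb I\{\|y\|_\Sigma>1\}\le\chi_+(y)\le\mathbb I\{\|y\|_\Sigma>1-\eta\}.$$

Put $f_\pm(y)=\int_0^\infty\chi_\pm(e^{-Hu}y)\,du$. These functions are even, vanish near zero, and obey derivative bounds of the same form. They satisfy

$$\nabla f_\pm(y)^THy=\chi_\pm(y),\qquad f_+(y)\le\tau\Big(\frac y{1-\eta}\Big),\qquad f_-(y)\ge\tau\Big(\frac y{1+\eta}\Big). \tag{16}$$

The first relation is the Poisson equation of the linearized flow, a familiar device in mean-field analysis [12]. Write $\rho=\epsilon+\sqrt\mu/\epsilon$. Since $\rho\ge2\mu^{1/4}$, a small $\rho$ forces a small $\mu$.

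*Lemma 3 (Reduction to one sample):* Let $(\chi,f)$ be either pair, and let $\boldsymbol z_i=-\mu\mathcal P\boldsymbol v_i/\epsilon$. For small $\rho$ and every noise in $\mathcal V$,

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^n\Big[\mathbb E\chi\Big(\frac{\tilde{\boldsymbol w}_{k,i}}\epsilon\Big)-\frac{\mathbb Ef(\boldsymbol z_i)}\mu\Big]\Big|\le\frac{C\rho}{\eta^3}\cdot\frac\mu{\epsilon^2}. \tag{17}$$

*Proof:* Let $\boldsymbol y_i=\tilde{\boldsymbol w}_{c,i}/\epsilon$ and $\boldsymbol q_i=\sum_kp_ks_k(\boldsymbol\phi_{k,i-1})$. By (15), $\boldsymbol y_i=\boldsymbol x_i+\boldsymbol z_i$, where $\boldsymbol x_i=\boldsymbol y_{i-1}-\mu\boldsymbol q_i/\epsilon$ is $\mathcal F_{i-1}$-measurable. Assumption 2 and Lemma 2 give, for large $i$,

$$\mathbb E\|\boldsymbol q_i\|^2\le C\mu,\qquad \mathbb E\|\boldsymbol q_i-H\tilde{\boldsymbol w}_{c,i-1}\|\le C\,\mathbb E\big(\|\boldsymbol d_{i-1}\|+\|\tilde{\boldsymbol w}_{c,i-1}\|^2\big)\le C\mu.$$

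Taylor's formula and (16) yield

$$\big|\mathbb Ef(\boldsymbol x_i)-\mathbb Ef(\boldsymbol y_{i-1})+\mu\,\mathbb E\chi(\boldsymbol y_{i-1})\big|\le\frac{C\mu^2}{\eta^3\epsilon^2}(\epsilon+\mu). \tag{18}$$

The noise increment need not be small, so we keep its remainder exactly:

$$\Delta(x,z)=f(x+z)-f(x)-\nabla f(x)^Tz=\int_0^1(1-a)\,z^T\nabla^2f(x+az)\,z\,da.$$

We have $\Delta(0,z)=f(z)$. Since $\nabla^2f$ is bounded and Lipschitz,
$$|\Delta(x,z)-f(z)|\le C\eta^{-3}\min\{1,\|x\|\}\,\|z\|^2.$$
For large $i$, we also have $\mathbb E\|\boldsymbol x_i\|\le C\sqrt\mu/\epsilon$, $\mathbb E\|\tilde{\boldsymbol\phi}_{i-1}\|^2\le C\mu$, and
$$\mathbb E[\|\boldsymbol z_i\|^2|\mathcal F_{i-1}]\le C\mu^2\epsilon^{-2}(1+\|\tilde{\boldsymbol\phi}_{i-1}\|^2).$$
Because $\boldsymbol z_i$ is conditionally centered, it follows that

$$\big|\mathbb Ef(\boldsymbol y_i)-\mathbb Ef(\boldsymbol x_i)-\mathbb Ef(\boldsymbol z_i)\big|\le\frac{C\mu^2}{\eta^3\epsilon^2}\Big(\frac{\sqrt\mu}\epsilon+\mu\Big). \tag{19}$$

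Add (18) and (19), divide by $\mu$, and average over $i$. The bounded sequence $\mathbb Ef(\boldsymbol y_i)$ telescopes. Finally, replacing $\boldsymbol y_i$ by $\tilde{\boldsymbol w}_{k,i}/\epsilon$ inside $\chi$ costs at most $C\eta^{-3}\mu/\epsilon$ by Lemma 2, which is within the bound (17). ∎

*Theorem 1 (Worst-case deviation probability):* Under Assumptions 1–3, for every agent $k$ and all sufficiently small $\rho=\epsilon+\sqrt\mu/\epsilon$,

$$\Big|\frac{\epsilon^2}\mu\sup_{\mathcal V}D_k(\mu,\epsilon)-K\Big|\le C\rho^{1/4}. \tag{20}$$

The lower bound is achieved by bounded, state-independent noise that is i.i.d. over time, with a law depending on $\mu$ and $\epsilon$.

*Proof:* Take $\eta=\rho^{1/4}$. By (7), (16) and Lemmas 1 and 2, for large $i$,

$$\frac{\mathbb Ef_+(\boldsymbol z_i)}\mu\le\frac{\mathbb E\,\boldsymbol z_i^TQ\boldsymbol z_i}{\mu(1-\eta)^2}\le\frac{K+C\sqrt\mu}{(1-\eta)^2}\cdot\frac\mu{\epsilon^2}.$$

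Lemma 3 gives the upper bound.

For the lower bound, fix a maximizer $\{\nu_j,\zeta_j\}$ in (10). Let the $\boldsymbol\xi_i$ be i.i.d., with
$$\boldsymbol\xi_i=\pm\frac{(1+\eta)\epsilon}{\mu}\zeta_j\quad\text{with probability}\quad\frac{\nu_j\mu^2}{2(1+\eta)^2\epsilon^2}\quad\text{each},$$
and $\boldsymbol\xi_i=0$ otherwise. For small $\rho$ this is a valid law, and its covariance is $R$.

Set $\boldsymbol v_i=\mathcal R_v\mathcal P^TR^{-1}\boldsymbol\xi_i$, so that $\mathcal P\boldsymbol v_i=\boldsymbol\xi_i$. The covariance of $\boldsymbol v_i$ is at most $\mathcal R_v$, because $\mathcal R_v^{1/2}\mathcal P^TR^{-1}\mathcal P\mathcal R_v^{1/2}$ is an orthogonal projection. By (16), $\mu^{-1}\mathbb Ef_-(\boldsymbol z_i)\ge(1+\eta)^{-2}K\mu/\epsilon^2$. Lemma 3 completes the proof. ∎

### B. Comparison with Chebyshev's constant

Let $\mathcal G_M$ be the set of nonzero functions $g=\|\varphi\|^2$ on $[0,\infty)$, where $\varphi(u)=\sum_{j=1}^Me^{-\lambda_ju}a_j$, the $\lambda_j$ are positive, and the $a_j$ are real vectors of any common dimension. Then

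$$\kappa_M=\sup_{g\in\mathcal G_M}\frac{|\{g>1\}|}{\int_0^\infty g}. \tag{21}$$

Indeed, for symmetric $H$ every nonzero $g_z$ lies in $\mathcal G_M$, so (12) gives one inequality. For the other, take $H=\mathrm{diag}\{\lambda_j\}$, $\Sigma_{jl}=a_j^Ta_l$ and $R=\mathbb 1\mathbb 1^T+\delta I$, and let $\delta\to0$.

The next two lemmas show that, in logarithmic time, (21) behaves like Beurling's problem of majorizing a step by a band-limited function [13]. The use of Poisson summation comes from that problem. Here the level set need not be an interval, and we handle this by working modulo one. We write $\hat F(\omega)=\int F(x)e^{-\mathrm i\omega x}dx$.

*Lemma 4 (Exponential sums: upper bound):* $\liminf_{M\to\infty}M(1-\kappa_M)\ge\pi/2$.

*Proof:* Fix $\delta\in(0,1/2)$ and put $h=\pi/[(1+\delta)^2M]$. The constants $c,C$ and the $o(1)$ terms may depend on $\delta$, but they are uniform over $g\in\mathcal G_M$.

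We may assume that $\{g>1\}$ is nonempty and rescale time so that $|\{g>1\}|=1$. We will prove

$$\int g\ge1+(1-\delta)\,h\,\big(\tfrac12-o(1)\big). \tag{22}$$

For this purpose we may also assume $\int g\le1+h/2$. Define
$$G(x)=g(e^{hx}),\qquad J=\mathbb I\{G>1\},\qquad Y=G-J\ge0.$$
Let a subscript $h$ denote multiplication by $e^{hx}$. Then

$$\int J_h=\frac1h,\qquad \int Y_h=\frac{\int g-1}h\le\frac12. \tag{23}$$

*Step 1: $G_h$ is almost band-limited.* After merging equal exponents, the span of the $e^{-\lambda_ju}$ has the orthonormal Takenaka–Malmquist basis $\{\Psi_m\}$, with Laplace transforms

$$\frac{\sqrt{2\lambda_m}}{\sigma+\lambda_m}\prod_{j<m}\frac{\sigma-\lambda_j}{\sigma+\lambda_j}.$$

Let $0<\alpha<\pi/2$ and $q=(1+\sin\alpha)/(1-\sin\alpha)$. Up to a unimodular factor, the Fourier transform of $u\mapsto\Psi_m(ue^{\pm\mathrm i\alpha})$, $u\ge0$, is this rational function evaluated at $\sigma=\mathrm iye^{\mp\mathrm i\alpha}$. At such points, both $|\sigma+\lambda|^2$ and $|\sigma-\lambda|^2$ lie between $(1-\sin\alpha)(y^2+\lambda^2)$ and $(1+\sin\alpha)(y^2+\lambda^2)$.

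By Plancherel's theorem, each rotated basis function has squared norm at most $q^M$. The Cauchy–Schwarz inequality gives

$$\int_0^\infty\|\varphi(ue^{\pm\mathrm i\alpha})\|^2du\le Mq^M\int g.$$

Now $\hat G_h(\omega)=h^{-1}\int_0^\infty\varphi(u)^T\varphi(u)\,u^{-\mathrm i\omega/h}du$. Rotating the ray of integration by the angle $-\alpha\,\mathrm{sgn}\,\omega$ yields
$$|\hat G_h(\omega)|\le2Mh^{-1}q^Me^{-\alpha|\omega|/h}.$$
Fix $\alpha$ so small that $\ln q\le(2+\delta)\alpha$, and let $\omega_0=2\pi/(1+\delta)$. Since $\omega_0/h=2(1+\delta)M$, we obtain

$$|\hat G_h(\omega)|\le Ce^{-cM|\omega|}\quad\text{for }|\omega|\ge\omega_0. \tag{24}$$

By (23), we also have $|\hat G_h|\le CM$ everywhere.

*Step 2: a derivative bound.* Fix a Schwartz function $\Lambda$ with $\hat\Lambda=1$ on $[-2\pi,2\pi]$. By (24), the function $G_h-G_h*\Lambda$ and its derivative are bounded by $C$. For $\Gamma\in\{\Lambda,\Lambda'\}$, (23) gives

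$$|(G_h*\Gamma)(x)|\le\tfrac12\|\Gamma\|_\infty+e^{hx+1}\|\Gamma\|_1+\frac1h\sup_{|y|>1/h}|\Gamma(y)|\le C(1+e^{hx}).$$

Since $G'=e^{-hx}(G_h'-hG_h)$, we conclude that $|G'|\le C$ on $[x_0,\infty)$, where $e^{hx_0}=1-\delta$.

*Step 3: a long interval on which $J$ is mostly one.* Partition $[x_0,\infty)$ into intervals of length $L=\sqrt M$. Since $\int_{x_0}^\infty J_h\ge\delta/h$, the intervals that meet $\{J=1\}$ have total $e^{hx}dx$-measure at least $\delta/h$. By (23), one of them, $I=[a,a+L]$, satisfies $\int_IY_h\le\frac h{2\delta}\int_Ie^{hx}dx$. Therefore

$$\int_IY\le\frac{hL\,e^{hL}}{2\delta}=o(1).$$

If $G$ took the value $1/2$ in $I$, Step 2 would force $\int_IY\ge c$. Hence, for large $M$, $G>1/2$ throughout $I$, and
$$|I\cap\{J=0\}|\le2\int_IY=o(1).$$

*Step 4: summation modulo one.* Let $W(x)=W_0((x-a)/L)$, where $W_0$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $V=We^{-hx}$ satisfies $\|V\|_1\le CM$ and $\|V^{(4)}\|_1\le CL^{-3}$. Thus
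$$|\hat V(\omega)|\le C\min\{M,L^{-3}\omega^{-4}\}.$$

We have $\widehat{WG}=\frac1{2\pi}\hat V*\hat G_h$. Split this convolution according to whether the argument of $\hat G_h$ exceeds $\omega_0$ in modulus. Using $\omega_0<2\pi$ and (24), we get

$$\sum_{n\ne0}|\widehat{WG}(2\pi n)|\le CML^{-3}+CMe^{-cM}=o(1).$$

By Poisson summation, $\sum_{j\in\mathbb Z}(WG)(x+j)=c_1+o(1)$ uniformly for $x\in[0,1]$, where $c_1$ does not depend on $x$.

Fix an integer $j_0\ge a+L$. On $[0,1]$, the sum $\sum_{j\le j_0}W(x+j)$ has derivative
$$\sum_jW'(x+j)=1+O(\|W''\|_1)=1+o(1).$$
The sum therefore equals $c_2+x+o(1)$, where $c_2$ does not depend on $x$.

By Step 3, for $x$ outside a set of measure $o(1)$, we have $J(x+j)=1$ whenever $x+j\in I$. For such $x$, the sums $\sum_j(WJ)(x+j)$ and $\sum_{j\le j_0}W(x+j)$ differ by an integer. Hence

$$\sum_j(WY)(x+j)\equiv c_1-c_2-x+o(1)\pmod 1.$$

The left side is nonnegative, so it is at least the fractional part of the right side. Integrating over $[0,1]$ gives $\int WY\ge\frac12-o(1)$. Since $Y_h\ge(1-\delta)WY$, (23) gives (22). Letting $\delta\to0$ proves the lemma. ∎

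For the converse we use two classical facts.

- Beurling's function $B$ is entire of exponential type $2\pi$ and bounded on $\mathbb R$. It satisfies $B\ge\mathrm{sgn}$ on $\mathbb R$ and $\int(B-\mathrm{sgn})=1$ [13].
- An entire function of exponential type at most $2b$ that is bounded and nonnegative on $\mathbb R$ equals $|F|^2$ there, for some entire $F$ of exponential type at most $b$ [14, Sec. 7.5].

*Lemma 5 (Exponential sums: construction):* $\limsup_{M\to\infty}M(1-\kappa_M)\le\pi/2$.

*Proof:* Fix $0<b<b_1<b_2<1/2$ and $\gamma>0$ with $2+\gamma<4/(1+4b_2^2)$. Write $\frac12[1+B(-bu/\pi)]=|F(u)|^2$, with $F$ of type at most $b$. Choose a smooth $W$ supported in $[-1,2+\gamma]$, with $0\le W\le1$ and $W=1$ on $[0,2]$. Put $\Phi(u)=W(u/M)F(u-2M)$. Then

$$|\Phi|\ge1\ \text{ on }[0,2M),\qquad \int_0^\infty|\Phi|^2\le2M+\frac\pi{2b}. \tag{25}$$

We approximate $\Phi$ by the Laguerre functions $\ell_j(u)=e^{-u/2}L_j(u)$, extended by zero to $u<0$. They form an orthonormal basis of $L^2(0,\infty)$.

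Let $\Lambda$ be a real even Schwartz function whose transform equals one on $[-b_1,b_1]$ and vanishes outside $[-b_2,b_2]$. Split $W(\cdot/M)$ into its frequency components below and above $b_1-b$. The high part has $L^2$ norm $O(M^{-m})$ for every $m$. By the Paley–Wiener theorem, the product of the low part with $F(\cdot-2M)$ has spectrum in $[-b_1,b_1]$. Since $F$ is bounded, $\|\Phi-\Phi*\Lambda\|_2=O(M^{-m})$ for every $m$.

From $\hat\ell_j(\omega)=(\mathrm i\omega-\frac12)^j/(\mathrm i\omega+\frac12)^{j+1}$, we obtain

$$(\ell_j*\Lambda)(u)=\frac{(-1)^j}{2\pi}\int\frac{\hat\Lambda(\omega)}{\frac12+\mathrm i\omega}\exp\Big\{\mathrm ij\Big(\frac{\omega u}j-2\arctan2\omega\Big)\Big\}d\omega.$$

Let $j\ge M$ and $u\in\mathrm{supp}\,\Phi$. On $[-b_2,b_2]$, the phase in parentheses has derivative at most $2+\gamma-4/(1+4b_2^2)<0$, and each of its derivatives is bounded uniformly in $j$ and $u$. Repeated integration by parts gives $|(\ell_j*\Lambda)(u)|\le C_mj^{-m}$. Hence
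$$|\langle\Phi*\Lambda,\ell_j\rangle|=|\langle\Phi,\ell_j*\Lambda\rangle|\le C_mMj^{-m}.$$

Let $\varphi_0$ be the orthogonal projection of $\Phi$ onto the span of $\ell_0,\dots,\ell_{M-1}$. The preceding estimates and Bessel's inequality give $\|\Phi-\varphi_0\|_{L^2(0,\infty)}=O(M^{-3})$. So $|\Phi-\varphi_0|<M^{-2}$ on $(0,\infty)$, outside a set of measure $O(M^{-2})$. By (25), the function $\varphi=\varphi_0/(1-M^{-2})$ satisfies

$$|\{|\varphi|>1\}|\ge2M-o(1),\qquad \int_0^\infty|\varphi|^2\le2M+\frac\pi{2b}+o(1).$$

Finally, $\varphi(u)=e^{-u/2}P(u)$ for a polynomial $P$ of degree less than $M$. The function $e^{-u/2}P((1-e^{-\delta u})/\delta)$ is a sum of $M$ real exponentials with coefficients in $\mathbb C=\mathbb R^2$, and it tends to $\varphi$ as $\delta\to0$. Apply dominated convergence to its squared norm and Fatou's lemma to its level set. Then (21) gives
$$\kappa_M\ge1-\frac{\pi/(4b)+o(1)}M.$$
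Letting $b\to1/2$ proves the lemma. ∎

*Theorem 2 (Gain over Chebyshev's bound):* Let $H$ be symmetric positive definite, and let $R\succ0$. If $\Sigma H=H\Sigma$, then (13) holds, with equality if also $RH=HR$. With no commutation requirement, the supremum $\kappa_M$ satisfies (14).

*Proof:* Suppose $\Sigma H=H\Sigma$. Then $g_z$ is a nonnegative combination of decaying exponentials, so it is decreasing and log-convex unless it vanishes identically. If $\tau=\tau(z)>0$, then $g_z(\tau)=1$. With $b=-g_z'(\tau)>0$, log-convexity gives

$$\int_0^\infty g_z\ge\int_0^\infty e^{-b(u-\tau)}du=\frac{e^{b\tau}}b\ge e\tau.$$

This is the classical estimate for survival functions with decreasing hazard rate [15]. Together with (12), it proves (13).

If also $RH=HR$, write $R=\sum_j\nu_j\zeta_j\zeta_j^T$ with $H\zeta_j=\lambda_j\zeta_j$. Scale the vectors so that each $\|\zeta_j\|_\Sigma^2$ equals $e$ or $0$. In the first case, $\tau(\zeta_j)=1/(2\lambda_j)$ and $\int g_{\zeta_j}=e/(2\lambda_j)$. In the second case both quantities vanish. This gives equality in (13), and in particular $\kappa_1=1/e$. Lemmas 4 and 5 give the rest of (14). ∎

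### C. A fixed noise model without a Gaussian limit

The construction uses widely separated scales, as in Doeblin's universal laws [16, Ch. XVII].

*Theorem 3 (Counterexample):* Let Assumptions 1 and 2 hold, and let $\mathcal R_v=\mathrm{diag}\{\sigma_k^2\}\otimes R_0$, with all $\sigma_k>0$ and $R_0\succ0$. For every $\delta>0$, there are noise fields $\boldsymbol v_{k,i}(w)$, not depending on $\mu$, such that the following hold when $\boldsymbol v_{k,i}=\boldsymbol v_{k,i}(\boldsymbol\phi_{k,i-1})$.

1. The fields are independent across agents and i.i.d. over time. At every $w$, they have mean zero, covariance exactly $\sigma_k^2R_0$, and finite moments of all orders.
2. Condition (8) holds at every fixed $w$. It also holds along the iterates for every fixed $\mu$.
3. For every agent $k$ and all sufficiently large $t$,

$$\limsup_{\mu\to0}D_k(\mu,t\sqrt\mu)\ge\frac{K-\delta}{t^2}. \tag{26}$$

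For $\delta<K$, the conclusion of [1, Theorem 1] fails for this model.

*Proof:* Fix a maximizer $\{\nu_j,\zeta_j\}$ in (10). Choose $\eta\in(0,1/2]$ with $(1-\eta)(1+\eta)^{-2}K>K-\delta/2$. Let $\gamma_k=p_k^2\sigma_k^2/\sum_lp_l^2\sigma_l^2$, so that $p_k^2\sigma_k^2R_0=\gamma_kR$.

Let $\{t_n\}$ list the rationals in $[1,\infty)$, each infinitely often. Choose $r_1\in(0,1)$ with $r_1^3\sum_j\nu_j\le1$, and set
$$r_{n+1}=r_n^4,\qquad \mu_n=r_n^3.$$
Define $n(w)=n$ on the shell $r_{n+1}<\|w-w^o\|\le r_n$, and $n(w)=1$ at all remaining points.

Take mutually independent random vectors $\boldsymbol g_{k,i}\sim\mathcal N(0,\eta\sigma_k^2R_0)$ and $\boldsymbol b^{(n)}_{k,i}$, where

$$\boldsymbol b_{k,i}^{(n)}=\pm\frac{(1+\eta)t_n}{p_k\sqrt{\mu_n}}\,\zeta_j\quad\text{with probability}\quad\frac{(1-\eta)\gamma_k\nu_j\mu_n}{2(1+\eta)^2t_n^2}\quad\text{each},$$

and $\boldsymbol b_{k,i}^{(n)}=0$ otherwise. The covariance of $\boldsymbol b_{k,i}^{(n)}$ is $(1-\eta)\sigma_k^2R_0$ for every $n$. Put

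$$\boldsymbol v_{k,i}(w)=\boldsymbol g_{k,i}+\boldsymbol b_{k,i}^{(n(w))}.$$

Property 1, membership in $\mathcal V$, and (8) at each fixed $w$ are immediate.

For $i\ge1$, the vector $\boldsymbol\phi_{k,i}$ is the sum of $-\mu\sum_l(A_2A_1)_{lk}\beta_l\boldsymbol g_{l,i}$ and an independent term. The columns of $A_2A_1$ sum to one, so this Gaussian vector has covariance at least $c\eta\mu^2I$. Therefore

$$\Pr\{\|\tilde{\boldsymbol\phi}_{k,i}\|\le r\}\le C_\eta\,r/\mu. \tag{27}$$

Fix $\mu$. The conditional variance is constant, so the event that some $\boldsymbol\phi_{k,i-1}$ lies within distance $r_m$ of $w^o$ contributes at most $C_\eta r_m/\mu$ to the expectation in (8). Outside this event, only finitely many noise laws occur. Letting $T\to\infty$ and then $m\to\infty$ completes the proof of property 2.

Now fix a large rational $t$. Take $\mu=\mu_n$ and $\epsilon=t\sqrt{\mu_n}$ along the indices with $t_n=t$. By Lemma 2 and (27), for large $i$, the probability that some $\boldsymbol\phi_{k,i-1}$ lies outside shell $n$ is at most

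$$C\mu_n/r_n^2+C_\eta r_{n+1}/\mu_n=O(r_n).$$

Condition on all agents lying in that shell. Exactly one agent jumps, and does so along $\pm\zeta_j$, with probability
$$\frac{(1-\eta)\nu_j\mu_n}{(1+\eta)^2t^2}\,(1-O(\mu_n)).$$
On this event, $\boldsymbol z_i$ equals $\mp(1+\eta)\zeta_j$ plus an independent Gaussian vector whose mean norm is $O(\sqrt{\mu_n})$. The function $f_-$ is nonnegative and Lipschitz, and $\rho\to1/t$. Hence (16) and Lemma 3 give

$$D_k(\mu_n,t\sqrt{\mu_n})\ge\frac1{t^2}\Big[\frac{1-\eta}{(1+\eta)^2}K-\frac C{\eta^3t}-o(1)\Big].$$

This proves (26) for large rational $t$. Approximation from above extends it to all large real $t$.

Finally, [1, Theorem 1] asserts that the distribution function of the normalized network error approaches a Gaussian one as $i\to\infty$ and then $\mu\to0$. Inclusion–exclusion on a cube would then bound the left side of (26) by $Ce^{-ct^2}$. For $\delta<K$ and large $t$, this contradicts (26). ∎

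This model satisfies Assumptions 1–7 of [1], and it satisfies Assumption 8 under both readings in property 2. It does not satisfy (8) *uniformly* near $w^o$, which is the form used by Sacks [3], and its noise law is discontinuous at $w^o$. It therefore does not conflict with Gaussian limit theorems that assume such uniformity or continuity, such as [7]. It shows that the pointwise condition cannot replace those hypotheses. With that condition alone, no bound valid for all such models can have a constant smaller than $K$.

## References

[1] J. Chen and A. H. Sayed, "On the probability distribution of distributed optimization strategies," in *Proc. IEEE GlobalSIP*, 2013.

[2] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[3] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Stat.*, vol. 29, no. 2, pp. 373–405, 1958.

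[4] G. Ch. Pflug, "Stochastic minimization with constant step-size: Asymptotic laws," *SIAM J. Control Optim.*, vol. 24, no. 4, 1986.

[5] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[6] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[7] X. Li and W. B. Wu, "Moment-accurate Gaussian mixtures for constant-step stochastic approximation," arXiv:2610.05595, 2026.

[8] X. Li, Q. Lei, and W. B. Wu, "Beyond Gaussian calibration: Local inference in decentralized SGD," arXiv:2611.28370, 2026.

[9] V. Renganathan, N. Hashemi, J. Ruths, and T. H. Summers, "Distributionally robust tuning of anomaly detectors in cyber-physical systems with stealthy attacks," arXiv:1909.12506, 2019.

[10] A. Sadiev *et al.*, "High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance," in *Proc. ICML*, 2023.

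[11] X. Li, Q. Lei, Z. Wei, and W. B. Wu, "Exact tail laws for nonlinear SGD with infinite-variance gradients," arXiv:2610.23750, 2026.

[12] L. Ying, "On the approximation error of mean-field models," in *Proc. ACM SIGMETRICS*, 2016.

[13] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, no. 2, pp. 183–216, 1985.

[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[15] R. E. Barlow and A. W. Marshall, "Bounds for distributions with monotone hazard rate, I," *Ann. Math. Stat.*, vol. 35, no. 3, 1964.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
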